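# Hidden-Level Walks for Sampling and Volume Estimation under an Expectation Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems often ask for a random model, or for the volume of the set of models, whose risk lies below a threshold. For a convex risk this set is a convex body. Membership in it can only be estimated from data, whereas geometric random walks need exact answers. Averaging a fresh mini-batch for every membership test multiplies their cost by $d^2$ in dimension $d$. We show that the cost of noise can be made additive, and we determine the additive term up to logarithms. Our walk tracks the constraint through same-sample differences on a binary hierarchy of scales. It makes the tracking error Gaussian and uses it as a step in an extra coordinate that is never observed. Let $\sigma$ be the noise level and $\gamma$ the Slater margin. Sampling to total variation $\epsilon$ costs the standard membership-oracle bound plus $\widetilde O(d^2\sigma^2/(\gamma^2\epsilon))$ expected queries. Estimating the volume to relative error $\epsilon$ costs the Gaussian cooling bound plus $\widetilde O(d^2\sigma^2/(\gamma^2\epsilon^2))$. We prove matching lower bounds for both additive terms.

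## 1 Introduction

Many tasks in machine learning concern all acceptable models and not just the best one. The Rashomon set consists of the models with nearly optimal risk, and measuring and exploring it is a recognized challenge in interpretable learning (Semenova et al., 2022; Rudin et al., 2022). Nested sampling repeatedly draws from a prior restricted to a level set of the loss (Skilling, 2006). Bayesian learning under a risk or safety requirement restricts a posterior in the same way. We study sampling from, and estimating the volume of, a set of the form

$$K:=\{x\in\mathcal X:\ G(x)\le 0\},\qquad G(x):=\mathbb E_\xi\, g(x;\xi), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is a known closed convex set, $G$ is convex, and only values of $g$ on random examples $\xi$ are available.

**Where the difficulty lies.** Since Dyer et al. (1991), algorithms for these tasks have relied on a membership oracle. A near-isotropic body can be sampled from a warm start with $\widetilde O(d^2)$ tests (Kook et al., 2024). The volume of a well-rounded body takes $\widetilde O(d^3/\epsilon^2)$ tests (Cousins and Vempala, 2018). In (1), however, a typical point may have slack of order only $1/d$, so one test requires of order $d^2$ examples. The two costs then become $d^4$ and $d^5/\epsilon^2$, even before the bias from wrong answers is controlled. Freezing a data set of size $n$ instead multiplies the number of tests by $n$.

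The closest results concern densities $e^{-F}$ in which $F$ is an expectation. Gopi et al. (2022) and Chen et al. (2026) sample these to high accuracy with stochastic queries. Their methods use the fact that the log-density is linear in the expectation, which fails for a hard constraint. Belloni et al. (2015) run hit-and-run on noisy values, but average the noise away at every evaluation. To our knowledge, it has remained open whether sampling and volume estimation under (1) must pay for a large mini-batch at every step.

**Using the estimation error as a step of the walk.** Differences $g(x;\xi)-g(a;\xi)$ between nearby points have small variance. Recursive estimators exploit this for gradients (Cutkosky and Orabona, 2019; Zhou et al., 2018), and Upadhyay et al. (2026) use such differences to track the constraint value behind a binary decision in optimization. For sampling, a small tracking error is not enough: the error persists, depends on the path, and changes the stationary law.

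We therefore walk on the epigraph $\{(x,y):G(x)\le y\}$. The algorithm knows the slack $y-G(x)$ exactly and never learns $y$. A Gaussian error in a measured difference is then an ordinary Gaussian step in $y$, and the chain remains reversible.

**Contributions.** The paper is organized around three questions.

**Q1. Does each step of a sampler need a large mini-batch?** No. A polylogarithmic amortized number of queries per step suffices, and the noise level enters only through an additive term. For an empirical constraint on $n$ examples, that term is $\widetilde O(n)$.

**Q2. Is the same true of volume?** Yes. At constant noise, the volume of a well-rounded body takes $\widetilde O(d^3/\epsilon^2)$ single-example queries. This is the bound that Gaussian cooling attains with exact membership.

**Q3. What part of the cost of noise is unavoidable?** Up to logarithms, it is $d^2\sigma^2/(\gamma^2\epsilon)$ for sampling and $d^2\sigma^2/(\gamma^2\epsilon^2)$ for volume. In particular, the polylogarithmic dependence on $1/\epsilon$ available for stochastic potentials is impossible for stochastic constraints.

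## 2 Problem Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(r)$ for the centered ball of radius $r$, and $\Phi$ for the standard normal distribution function. Orlicz norms are $\|Y\|_{\psi_p}:=\inf\{t:\mathbb E e^{|Y/t|^p}\le2\}$. In inequalities, $C$ and $c$ denote positive absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters. A law $\rho$ is *$M$-warm* for $\pi$ if $\|d\rho/d\pi\|_{L^2(\pi)}\le M$.

**Target and oracle model.** Let $\mu$ be a known measure on $\mathcal X$ with a log-concave density and $0<\mu(K)<\infty$. The target is $\pi:=\mu|_K/\mu(K)$. A *query* draws a fresh $\xi$ and returns $g(\cdot;\xi)$ at one or two points. No gradients are used.

Drawing from the law proportional to $e^{-\|x-c\|^2/2h}\mu(dx)$ involves no data and is not charged. When $\mu$ is Lebesgue measure or an isotropic Gaussian, on $\mathbb R^d$ or on a box, this draw consists of $d$ independent, possibly truncated, normal variables.

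**Assumption 1 (Functions).** Every $g(\cdot;\xi)$ is $L$-Lipschitz, and $G$ is convex.

**Assumption 2 (Noise).** $\|g(x;\xi)-G(x)\|_{\psi_2}\le\sigma$ for all $x\in\mathcal X$.

**Assumption 3 (Slack Scale).** A number $s>0$ is known with $\pi(G\le -s)\ge 1/e$.

For uniform sampling and volume we use the usual geometric parameters.

**Assumption 4 (Inner and Outer Radii).** The measure $\mu$ is Lebesgue measure on $\mathcal X$, $G(0)\le-\gamma<0$, $B(r)\subseteq\mathcal X$ for $r:=\gamma/L$, and $\mathbb E_\pi\|x\|^2\le R^2$.

Assumption 4 implies $B(r)\subseteq K$. It also implies Assumption 3 for every $s\le\gamma/(d+1)$, because $G\le-s$ on $(1-s/\gamma)K$ and $(1-s/\gamma)^d\ge1/e$. The same argument works after multiplying $\mu$ by $e^{-\alpha\|x\|^2/2}$. Every convex body containing $B(r)$ arises in this way, with $\sigma=0$, from its gauge function.

**The lifted target.** For a *level* $m\in[-s,s]$, define

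$$\Pi_m(dx,dy):=Z_m^{-1}\,\mathbf 1\{G(x)\le y\}\;\mu(dx)\,\mathcal N(dy;m,s^2). \tag{2}$$

Conditionally on the event $\{G(x)\le0\le y\}$, the point $x$ has law $\pi$ exactly.

**Stored variables.** The state $(x,y)$ is stored as $(x,u)$, where $u:=y-G(x)$. A level $m$ is stored as $(a,b)$, where $a$ is an *anchor* point and $b:=m-G(a)$. We allow a formal anchor $\bot$ with $g(\bot;\xi)=G(\bot)=0$.

**Parameters.** Given a scale $H>0$, a logarithmic factor $\ell\ge8$ and a large absolute constant $C_0$, let $J$ be the least positive integer such that

$$h_0:=2^{-J}H\le \frac{s^2}{(C_0L\ell)^2}. \tag{3}$$

Set $h_j:=2^jh_0$, $\beta:=1/(J+1)$ and $v_j:=(1-\beta)^{J-j}s^2$. Then $2^J=\widetilde O(1+L^2H/s^2)$ and $s^2/e\le v_j\le s^2$.

---

**Algorithm 1: Hidden-Level Walk**

$\mathrm{Sweep}(a,b;x,u)$: draw $c\sim\mathcal N(x,HI)$ and return $\mathrm{Walk}(J,c,a,b;x,u)$.

$\mathrm{Walk}(j,c,a,b;x,u)$:

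1. If $j=0$, return $(x',u')$ drawn from the law proportional to
$$\mathbf 1\{u'\ge0\}\exp\Big(-\frac{\|x'-c\|^2}{2h_0}-\frac{(u'-b+G(x')-G(a))^2}{2v_0}\Big)\mu(dx')\,du'.$$
2. Otherwise execute lines 3–5 twice, and return $(x,u)$.
3. Draw $D\sim\mathcal N\big(G(x)-G(a),\ \beta v_j/(1-\beta)\big)$.
4. Set $b'\gets(1-\beta)(b-D)+\beta u$, and draw $c'\sim\mathcal N\big((c+x)/2,\ h_jI/4\big)$.
5. Set $(x,u)\gets\mathrm{Walk}(j-1,c',x,b';x,u)$.

---

Only lines 1 and 3 involve $G$. Appendix A.3 implements both from queries, with error exponentially small in $\ell$.

## 3 Hidden-Level Walks: Main Results

We first treat a general reference measure and a warm start. We then turn to cold starts and volume, and finally to lower bounds. All proofs are in Appendix A.

### 3.1 Sampling from a Warm Start

**Theorem 1 (Warm start).** Let Assumptions 1–3 hold, let $\operatorname{Cov}(\pi)\preceq\Lambda I$ for a known $\Lambda$, and let $\epsilon\in(0,1/2)$. Given one point whose law is $M$-warm for $\pi$, there is an algorithm whose output is within total variation $\epsilon$ of $\pi$ and whose expected number of queries is

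$$\widetilde O\Big(1+\frac{L^2\Lambda}{s^2}+\frac{\sigma^2}{s^2\epsilon}\Big).$$

The dependence on $M$ and $d$ is polylogarithmic. Under Assumption 4 the bound becomes

$$\widetilde O\Big(\frac{d^2\Lambda}{r^2}+\frac{d^2\sigma^2}{\gamma^2\epsilon}\Big).$$

The term $d^2\Lambda/r^2$ is the membership-oracle bound of Kook et al. (2024). Two facts drive the proof. A draw in line 3 at height $j<J$ costs $\widetilde O(2^j)$ queries and occurs $2^{J-j+1}$ times, so all heights cost the same. Also, the whole recursion loses only a factor $J+1$ in spectral gap.

**Corollary 1 (Finite sums and posteriors).**

1. If $G$ is an average of $n$ functions that can be enumerated, the term $\sigma^2/(s^2\epsilon)$ can be replaced by $n$.
2. Suppose $\mu=e^{-F}\mu_0$, where $\mu_0$ is known and log-concave, $F=\mathbb E f(\cdot;\xi)$ is convex, and each $f(\cdot;\xi)$ is $L_f$-Lipschitz and available only through queries. Then Theorem 1 holds with the extra term $L_f^2\Lambda$.

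### 3.2 Cold Starts and Volume

**Theorem 2 (Cold start and volume).** Let Assumptions 1, 2 and 4 hold, and let $\epsilon\in(0,1/2)$. No starting sample is needed for the following tasks.

1. **Sampling.** A point within total variation $\epsilon$ of the uniform law on $K$ can be drawn with an expected number of queries
$$\widetilde O\Big(\frac{d^2R^2}{r^2}+\frac{d^2\sigma^2}{\gamma^2\epsilon}\Big).$$
2. **Volume.** With probability at least $3/4$, $\operatorname{vol}(K)$ can be estimated to relative error $\epsilon$ with an expected number of queries
$$\widetilde O\Big(\frac{d^2R^2}{r^2\epsilon^2}+\frac{d^2\sigma^2}{\gamma^2\epsilon^2}\Big).$$

### 3.3 Lower Bounds

**Theorem 3 (The noise terms are necessary).** Fix $d\ge1$, $L,\gamma,\sigma>0$, $R\ge2r$, $\Lambda\ge4r^2/(d+2)$ and $\epsilon\le1/20$. Consider the instances satisfying Assumptions 1, 2 and 4 with $\operatorname{Cov}(\pi)\preceq\Lambda I$. Even with a $\sqrt2$-warm start, the worst-case expected number of queries is

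- at least $c\,d^2\sigma^2/(\gamma^2\epsilon)$ for sampling to total variation $\epsilon$;
- at least $c\,d^2\sigma^2/(\gamma^2\epsilon^2)$ for estimating the volume as in Theorem 2.

Both bounds persist if a query reveals the entire function $g(\cdot;\xi)$.

**Query-complexity comparison.** The table takes $L=\gamma=\sigma=1$, $\Lambda=O(1)$ and $R^2=O(d)$, and omits logarithms. The mini-batch column charges only $d^2$ examples per test and ignores the resulting bias.

| Task | Exact membership | Mini-batch per test | This paper |
|---|---|---|---|
| Sampling, warm start | $d^2$ | $d^4$ | $d^2/\epsilon$ (optimal) |
| Volume | $d^3/\epsilon^2$ | $d^5/\epsilon^2$ | $d^3/\epsilon^2$ |

In the scaling $\sigma\asymp LR$ that is customary in stochastic convex optimization, the noise terms dominate in Theorem 2. Both of its bounds are then optimal up to logarithms. We do not claim that the geometric terms are optimal when they dominate. For example, Kook and Vempala (2025b) give a subcubic cold start with an exact oracle, which we do not match.

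## 4 Conclusion

A convex body defined by an expectation can be sampled and measured without resolving each membership test. Noise adds a single term to the standard membership-oracle bounds, and that term is tight up to logarithms for both tasks.

Our analysis covers one stochastic constraint together with arbitrary known convex constraints. The optimal dependence on the number of stochastic constraints remains open. So does the complexity when each example can be evaluated at only one point.

---

# Supplementary Materials

## A Proofs

### A.1 Proof Preliminaries

Assumptions 1–3 hold throughout. We use the following standard facts.

- **(F1)** Marginals of log-concave functions are log-concave, by the Prékopa–Leindler inequality.
- **(F2)** Let a law be obtained by reweighting $\mathcal N(z,\Sigma)$ with a log-concave function. Then $\operatorname{Var}\varphi\le\mathbb E\|\Sigma^{1/2}\nabla\varphi\|^2$. If $\varphi$ is 1-Lipschitz for the norm $\|\Sigma^{-1/2}\cdot\|$, then $\mathbb P(\varphi-\mathbb E\varphi\ge t)\le e^{-t^2/2}$ (Brascamp and Lieb, 1976; Bakry et al., 2014).
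- **(F3)** A log-concave law $\nu$ on $\mathbb R^d$ has Poincaré constant $C_{\rm P}(\nu)\le C\log(2d)\|\operatorname{Cov}\nu\|$ (Klartag, 2023).
- **(F4)** A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$. A log-concave vector with $\mathbb E\|x\|^2\le R^2$ satisfies $\mathbb P(\|x\|>tR)\le e^{1-t}$ (Lovász and Vempala, 2007).
- **(F5)** $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. The mean of $k$ independent centered variables of $\psi_2$-norm at most $B$ has $\psi_2$-norm at most $CB/\sqrt k$ (Vershynin, 2018).

Call a quantity *negligible* if it is at most $e^{-\ell/2}$ times a fixed polynomial in $\ell$, $d$, $M$, $1/\epsilon$ and the geometric ratio of the theorem at hand, namely $L^2\Lambda/s^2$ or $R/r$. We take $\ell$ to be a large constant times the logarithm of the sum of the last four quantities. Every negligible term below is then smaller than any inverse polynomial that the proof requires.

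**Lemma 1 (The lifted target).** Let $|m|\le s$, and let $\nu$ be the $x$-marginal of $\Pi_m$.

1. $c\,\mu(K)\le Z_m\le C\mu(K)$ and $\mathbb E_{\Pi_m}|y-m|\le Cs$.
2. The event $\{G(x)\le0\le y\}$ has probability $\Phi(m/s)\mu(K)/Z_m\ge c$. Given this event, $x\sim\pi$.
3. $\Pi_m(\min\{|G(x)|,|y|\}\le t)\le Ct/s$ for all $t>0$.
4. $C_{\rm P}(\nu)\le C\log(2d)\|\operatorname{Cov}\pi\|$.

*Proof.* The function $V(t):=\mu(G\le t)$ is log-concave by (F1), and $V(-s)\ge V(0)/e$. Hence

$$V(t)\le e^{t_+/s}V(0)\quad(t\in\mathbb R),\qquad V(t)\ge e^{t/s}V(0)\quad(-s\le t\le0). \tag{4}$$

The $y$-marginal of $\Pi_m$ is $V(y)\mathcal N(dy;m,s^2)/Z_m$, and $Z_m\ge\Phi(-1)V(0)$. Integrating the first bound in (4) against the Gaussian proves part 1.

On the event in part 2, the indicator in (2) equals one and the measure factorizes. This proves part 2.

For part 3 we may assume $t<s$. By (4), $\Pi_m(|G|\le t)\le(e^{t/s}-e^{-t/s})V(0)/Z_m$. The density of $y$ on $[-s,s]$ is at most $eV(0)/(sZ_m)$.

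For part 4, note that $\nu$ is log-concave and that $\nu\ge c\pi$ by part 2. In any direction, Chebyshev's inequality gives a slab of width $4\|\operatorname{Cov}\pi\|^{1/2}$ with $\pi$-mass at least $3/4$. Its $\nu$-mass is therefore at least a constant. By (F4), $\|\operatorname{Cov}\nu\|\le C\|\operatorname{Cov}\pi\|$. Now apply (F3). ∎

### A.2 Reversibility and mixing of the exact walk

In this subsection all draws of Algorithm 1 are exact. The first lemma is the usual spectral estimate for the proximal sampler (Chen et al., 2022).

**Lemma 2 (One Gaussian observation).** Suppose $\operatorname{Var}\varphi(X)\le\kappa\,\mathbb E\|\Sigma^{1/2}\nabla\varphi(X)\|^2$ for all smooth $\varphi$, and let $A\sim\mathcal N(X,\Sigma)$. Then, for all $f\in L^2$,

$$\operatorname{Var}\mathbb E[f(X)\mid A]\le\frac{\kappa}{1+\kappa}\operatorname{Var}f(X).$$

*Proof.* For bounded $F$, let $\varphi(x)=\mathbb EF(x+\Sigma^{1/2}\zeta)$ with $\zeta$ standard normal. Then $\Sigma^{1/2}\nabla\varphi(x)=\mathbb E[\zeta\,(F(x+\Sigma^{1/2}\zeta)-\varphi(x))]$, whose squared norm is at most $\operatorname{Var}(F(A)\mid X=x)$. Therefore

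$$\operatorname{Var}\varphi(X)\le\kappa\big(\operatorname{Var}F(A)-\operatorname{Var}\varphi(X)\big).$$

So $F\mapsto\mathbb E[F(A)\mid X]$ has squared norm at most $\kappa/(1+\kappa)$ on centered functions. Its adjoint, $f\mapsto\mathbb E[f(X)\mid A]$, has the same norm. ∎

The *parameter* of a call to Walk is $\theta=(c,z)$, where $z:=b+G(a)$. Define

$$\Pi_{j,\theta}(dx,dy)\propto\mathbf 1\{G(x)\le y\}\,e^{-\|x-c\|^2/2h_j}\,e^{-(y-z)^2/2v_j}\,\mu(dx)\,dy.$$

Line 1 draws from $\Pi_{0,\theta}$. In lines 3–5, the child's parameter $\theta'=(c',z')$ has $z'=b'+G(x)$. Substituting the formula for $b'$ gives

$$c'\sim\mathcal N\Big(\frac{c+x}2,\frac{h_j}4I\Big),\qquad z'\sim\mathcal N\big((1-\beta)z+\beta y,\ \beta(1-\beta)v_j\big). \tag{5}$$

The anchors have disappeared from (5). A call thus defines a Markov kernel $P_{j,\theta}$ on $(x,y)$, and Sweep at level $m$ defines a kernel $\mathsf S$.

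**Lemma 3 (Spectral gap).** The kernel $P_{j,\theta}$ is reversible and positive semidefinite on $L^2(\Pi_{j,\theta})$, with spectral gap at least $1/(j+1)$. The kernel $\mathsf S$ is reversible and positive semidefinite on $L^2(\Pi_m)$, with spectral gap at least

$$\frac1{(J+1)(1+C_{\rm P}(\nu)/H)}. \tag{6}$$

*Proof.* For $j=0$ the kernel draws an independent sample, so the claim holds. Let $j\ge1$ and $(x,y)\sim\Pi_{j,\theta}$.

Drawing (5) amounts to observing $(A_x,A_y)\sim\mathcal N((x,y),\Sigma)$ with $\Sigma=\operatorname{diag}(h_jI,\ v_j(1-\beta)/\beta)$, and then setting $c'=(c+A_x)/2$ and $z'=(1-\beta)z+\beta A_y$. Completing the square shows that the conditional law of $(x,y)$ given $\theta'$ is $\Pi_{j-1,\theta'}$.

Since $\beta\le1/2$, we have $\Sigma\succeq\operatorname{diag}(h_jI,v_j)$. By (F2), Lemma 2 applies with $\kappa=1$, so $\mathbb E\operatorname{Var}(f\mid\theta')\ge\frac12\operatorname{Var}f$.

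Let $Q$ be one execution of lines 3–5. Then

$$\langle f_1,Qf_2\rangle_{\Pi_{j,\theta}}=\mathbb E_{\theta'}\langle f_1,P_{j-1,\theta'}f_2\rangle_{\Pi_{j-1,\theta'}}.$$

By induction, $Q$ is reversible and positive semidefinite, and

$$\langle f,(I-Q)f\rangle\ge\frac1j\,\mathbb E\operatorname{Var}(f\mid\theta')\ge\frac1{2j}\operatorname{Var}f.$$

Hence $P_{j,\theta}=Q^2$ has gap at least $1-(1-\frac1{2j})^2=\frac1j-\frac1{4j^2}\ge\frac1{j+1}$.

For Sweep, the conditional law of $(x,y)\sim\Pi_m$ given $c$ is $\Pi_{J,(c,m)}$. The observation $c$ depends only on $x$. Apply Lemma 2 to the function $\mathbb E[f\mid x]$, with $\Sigma=HI$ and $\kappa=C_{\rm P}(\nu)/H$. This gives $\mathbb E\operatorname{Var}(f\mid c)\ge\operatorname{Var}f/(1+\kappa)$. The same calculation as for $Q$ yields (6). ∎

Let $\mathsf P$ denote $\lceil\ell/\lambda\rceil$ consecutive sweeps, where $\lambda$ is a known lower bound on (6). Then $\mathsf P$ has norm at most $e^{-\ell}$ on centered functions in $L^2(\Pi_m)$.

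**Lemma 4 (Forgetting the past).** Let the law of the current state $X$ be within total variation $\eta$ of a law that is $M$-warm for $\Pi_m$, and let $X'\sim\mathsf P(X,\cdot)$. For every $[0,1]$-valued function $F$ of the history up to $X$, and every $[0,1]$-valued $f$,

$$\big|\mathbb E[Ff(X')]-\mathbb EF\cdot\Pi_m(f)\big|\le\eta+Me^{-\ell}.$$

*Proof.* The left side is at most $\mathbb E|\mathsf Pf(X)-\Pi_m(f)|$. Replace the law of $X$ by the warm law, at cost $\eta$, and use Cauchy–Schwarz. ∎

### A.3 Implementing the walk from queries

The next lemma is rejection sampling with a Poisson estimator (Beskos et al., 2006), in the form used by Chen et al. (2026). Gopi et al. (2022) use a closely related construction.

**Lemma 5 (Rejection with a noisy exponent).** Suppose we can draw $\omega\sim\mathcal Q$ and, given $\omega$, independent copies of a variable $W$ with mean $w(\omega)$. Using $O(\ell)$ proposals and $O(\ell)$ copies, we can sample within total variation $10e^{-\ell}\,\mathbb Ee^{\ell|W|}$ of the law proportional to $e^w\mathcal Q$.

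*Proof.* Let $\overline W$ be $W$ clipped to $[-1,1]$, and let $\bar w$ be its conditional mean. In each trial, draw $\omega$ and $N\sim\mathrm{Poisson}(2)$, and accept with probability $\prod_{i\le N}(1+\overline W_i)/2$.

Given $\omega$, the acceptance probability is $e^{\bar w-1}\ge e^{-2}$. So the accepted point has law proportional to $e^{\bar w}\mathcal Q$. Capping the numbers of trials and copies at suitable multiples of $\ell$ changes the output with probability at most $2e^{-\ell}$.

By Jensen's inequality,

$$|e^w-e^{\bar w}|\le e\,\mathbb E\big[e^{|W-\overline W|}-1\,\big|\,\omega\big]\le\mathbb E\big[e^{|W|}\mathbf 1\{|W|>1\}\,\big|\,\omega\big]\le e^{1-\ell}\,\mathbb E\big[e^{\ell|W|}\,\big|\,\omega\big].$$

Since $\int e^{\bar w}d\mathcal Q\ge1/e$, the two normalized laws differ by at most $e^{2-\ell}\mathbb Ee^{\ell|W|}$. ∎

This bound is linear in $\mathbb Ee^{\ell|W|}$. When the inputs are random, the expected error is therefore at most $20e^{-\ell}$, provided that $\|W\|_{\psi_1}\le1/\ell$ under the joint law of the inputs, the proposal and $W$.

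**Lemma 6 (Gaussian measurements).** Let $Y$ have unknown mean $\Delta$, with $\|Y-\Delta\|_{\psi_2}\le B$. Using $O(\ell+\ell^3B^2/\tau^2)$ copies of $Y$, we can sample within total variation $20e^{-\ell}$ of $\mathcal N(\Delta,\tau^2)$.

*Proof.* Let $\widehat\Delta$ be the mean of $k=1+\lceil C\ell^2B^2/\tau^2\rceil$ copies. Apply Lemma 5 with $\mathcal Q=\mathcal N(\widehat\Delta,\tau^2)$ and

$$W=(\omega-\widehat\Delta)(\overline Y-\widehat\Delta)/\tau^2,$$

where $\overline Y$ is a fresh mean of $k$ copies. For every $\widehat\Delta$, the law proportional to $e^w\mathcal Q$ is $\mathcal N(\Delta,\tau^2)$. By (F5), $\|W\|_{\psi_1}\le CB/(\tau\sqrt k)\le1/\ell$. ∎

Consider an exact run started from $\Pi_m$. The proof of Lemma 3 gives the following property, by induction from the root.

**(S)** Given its parameter $\theta$, a call at height $j$ has state law $\Pi_{j,\theta}$, both on entry and before its second execution of lines 3–5. In particular, all calls at one height have the same parameter law.

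For a leaf parameter $\theta=(c,z)$, let $\mu_c$ be the law proportional to $e^{-\|x-c\|^2/2h_0}\mu(dx)$. Put $U_\theta:=\mu_c\otimes\mathcal N(z,v_0)$ and $p_\theta:=U_\theta(G(x)\le y)$. Thus $\Pi_{0,\theta}$ is $U_\theta$ conditioned on an event of probability $p_\theta$.

**Lemma 7 (Mass of a leaf).** In an exact run started from $\Pi_m$ with $|m|\le s$, every leaf satisfies $\mathbb E\,p_\theta^{-1/2}\le C$.

*Proof.* By (S), it suffices to treat the first leaf, which is reached before the state moves.

Remove the indicator from (2), and generate $\theta$ by the same Gaussian observations. Completing the square as before, the resulting $\sigma$-finite joint measure has the form $\Gamma(d\theta)U_\theta(dx,dy)$. Its $(x,y)$-marginal is $\mu\otimes\mathcal N(m,s^2)$. The actual law of $\theta$ is $p_\theta\Gamma(d\theta)/Z_m$, so

$$\mathbb E\,p_\theta^{-1/2}=Z_m^{-1}\int p_\theta^{1/2}\,\Gamma(d\theta).$$

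Let $T=G(x)-y$, with mean $\overline T$ under $U_\theta$. Since $L^2h_0+v_0\le2s^2$, (F2) gives

$$p_\theta\le e^{-\overline T_+^2/4s^2},\qquad \mathbb E_{U_\theta}T_+\le\overline T_++\sqrt2\,s.$$

Using $t^2/8\ge2t-8$ and then Jensen's inequality,

$$p_\theta^{1/2}\le e^{8}e^{-2\overline T_+/s}\le C\,\mathbb E_{U_\theta}e^{-2T_+/s}.$$

Let $E$ be exponential with mean $s/2$, so that $e^{-2T_+/s}=\mathbb P(E\ge T)$. Integrating over $\Gamma$ and using (4), with $y\sim\mathcal N(m,s^2)$ independent of $E$,

$$\int p_\theta^{1/2}d\Gamma\le C\,\mathbb EV(y+E)\le CV(0)\,\mathbb Ee^{y_+/s}\,\mathbb Ee^{E/s}\le CV(0).$$

Lemma 1(1) completes the proof. ∎

**Lemma 8 (Simulation).** Consider $N\ge1$ consecutive sweeps at a level $|m|\le s$, in one of two modes.

- *Absolute mode:* $m=0$ and $(a,b)=(\bot,0)$.
- *Relative mode:* the density of $\mu$ is $e^{-\|x\|^2/2H}$ times a log-concave function, and $a$ is the starting point of the run. The run may end with one additional draw from $\mathcal N(G(x)-G(a),\tau^2)$.

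The run can be implemented with $\widetilde O(N2^J)$ queries, plus $\widetilde O(N\sigma^2/s^2)$ in absolute mode and $\widetilde O(L^2H/\tau^2)$ for the additional draw.

Suppose the starting law is within total variation $\eta$ of a law that is $M$-warm for $\Pi_m$. Then the implemented and exact runs can be coupled to agree except with probability $\eta+CM(N2^Je^{-\ell})^{1/2}$.

*Proof.* First let the starting law be $\Pi_m$, and couple the runs draw by draw. The probability of disagreement is at most the sum of the expected total variation errors of the draws, with expectations taken under the exact run.

**Line 3 below the root.** The anchor of a non-root call is its entry point. By (S), given $\theta$, both $a$ and $x$ follow the $x$-marginal of $\Pi_{j,\theta}$. By (F2), for each fixed $\xi$, both $g(x;\xi)$ and $g(a;\xi)$ are within $\psi_2$-distance $CL\sqrt{h_j}$ of the same constant. Whatever the dependence between $x$ and $a$, the difference $Y=g(x;\xi)-g(a;\xi)$ therefore satisfies

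$$\|Y\|_{\psi_2}\le B:=CL\sqrt{h_j}$$

under the joint law of $(x,a,\xi)$.

By Markov's inequality, $\mathbb E_\xi e^{Y^2/B^2}\le2e^\ell$ except with probability $e^{-\ell}$ over $(x,a)$. When this holds, Jensen's inequality bounds the conditional $\psi_2$-norm of $Y$ by $\sqrt{3\ell}\,B$.

The variance required in line 3 is at least $s^2/(e(J+1))$. By Lemma 6 and (3), the draw has expected error $O(e^{-\ell})$ and costs

$$O(\ell+\ell^4L^2h_jJ/s^2)=O(\ell^2J2^j)$$

queries. Each sweep has $2^{J-j+1}$ such draws at height $j$, for a total of $O(\ell^2J^22^J)$.

**Line 3 at the root.** In absolute mode, apply Lemma 6 with $B=\sigma$. In relative mode, $a$ and $x$ both have law $\nu$, which satisfies (F2) with $\Sigma=HI$. The preceding argument then applies with $h_J=H$. It also covers the additional draw.

**Line 1.** Propose $x'\sim\mu_c$, and independently $u'\sim\mathcal N(b,v_0)$ conditioned on $u'\ge0$. With $\Delta=G(x')-G(a)$, the target has density proportional to $\exp(-[(u'-b)\Delta+\Delta^2/2]/v_0)$ with respect to this proposal. An unbiased estimate of the exponent is

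$$W=-\frac{(u'-b)Y_1+Y_1Y_2/2}{v_0},\qquad Y_i=g(x';\xi_i)-g(a;\xi_i),$$

where $\xi_1$ and $\xi_2$ are independent.

Let $(a,y)$ be the entry state. If it had law $U_\theta$ given $\theta$, then by (F2) each of the events

$$\{|Y_i|\ge2tL\sqrt{h_0}\},\qquad\{|y-z|\ge t\sqrt{v_0}\}$$

would have probability at most $4e^{-t^2/2}$. Its true law is $U_\theta$ conditioned on an event of probability $p_\theta$. By Lemma 7, each event has true probability at most

$$\mathbb E\min\{1,4e^{-t^2/2}/p_\theta\}\le2e^{-t^2/4}\,\mathbb Ep_\theta^{-1/2}\le Ce^{-t^2/4}.$$

Hence $\|Y_i\|_{\psi_2}\le CL\sqrt{h_0}$. Since $-b=G(a)-z\le y-z$, we also get $\|(-b)_+\|_{\psi_2}\le Cs$.

Given $b$, the truncated normal satisfies

$$\mathbb P\big(|u'-b|\ge(-b)_++t\sqrt{v_0}\big)\le4e^{-t^2/2}.$$

For $b\ge0$, this holds because the conditioning event has probability at least $1/2$. For $b<0$, it follows from $\Phi(-t'-t)\le e^{-t^2/2}\Phi(-t')$ for $t,t'\ge0$. Thus $\|u'-b\|_{\psi_2}\le Cs$.

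By (F5) and (3), $\|W\|_{\psi_1}\le CL\sqrt{h_0}/s\le1/\ell$ once $C_0$ is large enough. Lemma 5 implements each of the $2^J$ leaves with $O(\ell)$ queries and expected error $O(e^{-\ell})$.

**General start.** Let $\delta(x,y)\in[0,1]$ be the probability of disagreement from a given starting state. We have shown that $\Pi_m(\delta^2)\le\Pi_m(\delta)\le CN2^Je^{-\ell}$. Cauchy–Schwarz gives the stated bound. All query counts above are deterministic caps. ∎

### A.4 Removing the lift

The event in Lemma 1(2) is $\{G(x)\le0\le G(x)+u\}$. We decide it by a sequential test of depth $q$.

At stage $i=0,\dots,q$, average $O(1+\ell4^i\sigma^2/s^2)$ fresh queries. The resulting estimate $\widehat G$ is within $t_i:=2^{-i}s$ of $G(x)$, except with probability $e^{-\ell}$. If both $|\widehat G|$ and $|\widehat G+u|$ exceed $t_i$, stop, and accept exactly when $\widehat G<0<\widehat G+u$. Reject if no stage stops.

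**Lemma 9 (Sequential test).** Suppose the law of the state is within total variation $\eta$ of $\Pi_m$, where $\eta+(q+1)e^{-\ell}\le2^{-q}$. Then:

1. stage $i$ is reached with probability at most $C2^{-i}$;
2. the answer is wrong with probability at most $C2^{-q}$;
3. stages $0,\dots,i$ use $O(1+\ell2^i\sigma^2/s^2)$ queries in expectation.

*Proof.* When all estimates are accurate, any decision made by stopping is correct. Moreover, the test continues past stage $i$ only if $\min\{|G(x)|,|y|\}\le2t_i$. Lemma 1(3) gives the first two claims. Multiplying the cost of each stage by the probability of reaching it gives the third. ∎

**Lemma 10 (Rejection loop).** Let $\chi:\mathcal X\to[0,1]$ be known, with $\mathbb E_\pi\chi\ge c$, and let $\pi_\chi$ be the law proportional to $\chi\pi$. Start within negligible distance of an $M$-warm law for $\Pi_m$, in either mode of Lemma 8.

Repeat the following $T=\lceil C\ell\rceil$ times: apply $\mathsf P$, run the test, and toss a coin of bias $\chi(x)$. Output the first $x$ that passes both. For a depth with $2^q=O(\ell/\epsilon)$, the output is within total variation $\epsilon/2$ of $\pi_\chi$. The tests use $\widetilde O(1+\sigma^2/(s^2\epsilon))$ queries in expectation.

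*Proof.* First let the walk and the tests be exact, and continue the chain through all $T$ trials. Under $\Pi_m$, a trial succeeds with probability $p\ge c$, and then $x\sim\pi_\chi$.

Let $F_t$ indicate that no trial before $t$ succeeded. Lemma 4 gives a negligible $\eta$ such that, for every measurable set $A$,

$$\big|\mathbb P(\text{first success at }t,\ x\in A)-p\,\pi_\chi(A)\,\mathbb EF_t\big|\le\eta.$$

Taking $A=\mathcal X$ shows that $\mathbb EF_{T+1}\le(1-p)^T+T\eta$, and that $p\sum_{t\le T}\mathbb EF_t$ is negligibly close to one. Summing over $t$ shows that the output law is negligibly close to $\pi_\chi$.

Implementing the walk adds negligible error, by Lemma 8. Implementing the tests adds at most $CT2^{-q}\le\epsilon/4$, by Lemma 9, which also bounds their expected cost. ∎

### A.5 Proofs of the Main Theorems

#### A.5.1 Warm start

*Proof of Theorem 1.* Use absolute mode with $H=\Lambda$. Given the starting point $x\in K$, use Lemma 6 to draw $u\sim\mathcal N(-G(x),s^2)$ until $u\ge0$. Each attempt succeeds with probability at least $1/2$, so $2\ell$ attempts suffice except with negligible probability.

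With exact draws, $y=G(x)+u$ has the conditional law $\Pi_0(dy\mid x)$. Since $\nu\ge c\pi$, the resulting state is $CM$-warm for $\Pi_0$.

By Lemma 1(4) and Lemma 3, one application of $\mathsf P$ consists of $O(\ell J\log 2d)$ sweeps. Apply Lemma 10 with $\chi=1$. By Lemmas 6 and 8, the initialization and the sweeps cost $\widetilde O(1+L^2\Lambda/s^2+\sigma^2/s^2)$. Adding the tests proves the first bound.

For the second, take $s=\gamma/(d+1)$. The constant term is absorbed because $B(r)\subseteq K$ forces $\Lambda\ge r^2/(d+2)$. ∎

*Proof of Corollary 1.* The parameter $\sigma$ enters only through the initialization, the root draws and the tests. There are $\widetilde O(1)$ of these, and each can be performed exactly after one evaluation of $G$. This proves part 1.

For part 2, increase $J$ until also $h_0\le(C_0L_f\ell)^{-2}$, and include $L_f^2\Lambda$ in the choice of $\ell$. The algorithm accesses $\mu$ only through the proposals $\mu_c$.

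To draw from $\mu_c$, apply Lemma 5 with $\mathcal Q\propto e^{-\|x-c\|^2/2h_0}\mu_0$ and $W=f(x'';\xi)-f(x';\xi)$. Here $x'$ is the proposal and $x''\sim\mathcal Q$ is fresh. The conditional mean of $W$ is a constant minus $F(x')$. By (F2), $\|W\|_{\psi_1}\le CL_f\sqrt{h_0}\le1/\ell$ for every $c$. Each leaf thus needs $O(\ell^2)$ further queries and incurs further error $O(\ell e^{-\ell})$. ∎

#### A.5.2 Cold start and volume

*Proof of Theorem 2.* We use Gaussian cooling (Cousins and Vempala, 2018) and carry the hidden level from one phase to the next.

**Step 1: the schedule.** Set

$$s=\frac{\gamma}{d+\ell},\qquad \bar R=(1+\ell)R,\qquad \alpha_k=\frac{k^2}{\bar R^2}.$$

Let $\bar k$ be the least positive integer with $\alpha_{\bar k+1}\ge C(d+\ell)/r^2$. Since $R^2\ge r^2/3$, we have $\bar k^2=\widetilde O(dR^2/r^2)$.

Let $\Pi_{\alpha,m}$ be the law (2) for the reference measure $e^{-\alpha\|x\|^2/2}\mu$, and let $e^{\Psi(\alpha,m)}$ be its normalizer. Assumption 3 holds for all these reference measures.

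Put $\epsilon_0=1/(2\sqrt\ell)$ for sampling and $\epsilon_0=\min\{c\epsilon,1/(2\sqrt\ell)\}$ for volume. Define

$$N_k=\Big\lceil\frac{k(1+\log\bar k)}{\epsilon_0^2}\Big\rceil,\qquad\tau_{\bar k}^2=\epsilon_0^2s^2,\qquad\tau_k^2=\frac{s^2}{N_k}\quad(k<\bar k).$$

Then $\sum_k1/N_k\le\epsilon_0^2$ and $\sum_k\tau_k^2\le2\epsilon_0^2s^2$.

Initialize with $x\sim\mathcal N(0,I/\alpha_{\bar k+1})$, $u\sim\mathcal N(-G(x),s^2)$ and $(a,b)=(\bot,0)$. Abort if $x\notin\mathcal X$ or $u<0$. Except with probability $2e^{-\ell}$, we have $\|x\|\le r/2$ and $y\ge-\gamma/2\ge G(x)$. So the initial state is within $2e^{-\ell}$ of $\Pi_{\alpha_{\bar k+1},0}$, and

$$e^{\Psi(\alpha_{\bar k+1},0)}=(1-O(e^{-\ell}))\,\mathcal Z,\qquad\mathcal Z:=\int_{\mathbb R^d}e^{-\alpha_{\bar k+1}\|x\|^2/2}dx. \tag{7}$$

For $k=\bar k,\dots,1$, phase $k$ has two steps.

1. Draw $D\sim\mathcal N(G(x)-G(a),\tau_k^2)$ and set $(a,b)\gets(x,b-D)$. Call the new level $m_k$.
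2. Apply $\mathsf P$ for $\Pi_{\alpha_k,m_k}$ a total of $N_k$ times, in relative mode with $H=1/\alpha_k$. Record the resulting states.

By (F2), $C_{\rm P}(\nu)\le H$, so each $\mathsf P$ has $O(\ell J)$ sweeps.

We first analyze exact draws. Put $m_{\bar k+1}=0$. Each increment $m_k-m_{k+1}$ is $\mathcal N(0,\tau_k^2)$ and independent of the past. We may therefore draw all levels in advance and condition on them. The Gaussian maximal inequality gives

$$\mathbb P\big(\max_k|m_k|>s\big)\le2e^{-1/(4\epsilon_0^2)}\le2e^{-\ell}.$$

Assume from now on that $\max_k|m_k|\le s$.

**Step 2: consecutive phases overlap.** For $y\ge0$, convexity gives $\{x\in\mathcal X:G(x)\le y\}\subseteq(1+y/\gamma)K$. Hence

$$\int_{G\le y}\|x\|^2d\mu\le(1+y_+/\gamma)^{d+2}R^2\operatorname{vol}(K)\le e^{y_+/s}R^2\operatorname{vol}(K).$$

It follows that $\mathbb E_{\Pi_{0,m}}\|x\|^2\le CR^2$ for $|m|\le3s$. This second moment decreases in $\alpha$. By (F2), for $\alpha>0$ and $|m|\le3s$,

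$$\operatorname{Var}(\|x\|^2/2)\le CR^2/\alpha,\qquad\operatorname{Var}(y)\le s^2. \tag{8}$$

The laws $\Pi_{\alpha,m}$ form an exponential family with parameter $\vartheta=(\alpha,m)$ and statistic $(-\|x\|^2/2,\ y/s^2)$. If $A$ is its log-partition function, then

$$\log\|d\Pi_{\vartheta'}/d\Pi_\vartheta\|^2_{L^2(\Pi_\vartheta)}=A(2\vartheta'-\vartheta)-2A(\vartheta')+A(\vartheta).$$

This second difference is at most the largest variance of the statistic in the direction $\vartheta'-\vartheta$, along the segment from $\vartheta$ to $2\vartheta'-\vartheta$. We have $(\alpha_{k+1}-\alpha_k)^2R^2/\alpha_k\le9$. So (8) shows that

$$\Pi_{\alpha_{k+1},m'}\text{ is $C$-warm for }\Pi_{\alpha_k,m}\quad\text{whenever }|m|,|m'|\le s. \tag{9}$$

By Lemma 4 and induction, every recorded state is within $\eta=C\bar ke^{-\ell}$ of its target.

**Step 3: cost.** By (9) and Lemma 8, all phases can be implemented with negligible total error. The draw that opens phase $k<\bar k$ is the additional draw at the end of phase $k+1$.

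By Lemma 6, the initialization and the draw that opens phase $\bar k$ cost $\widetilde O(1+\sigma^2/(s\epsilon_0)^2)$. Everything else costs

$$\sum_{k\le\bar k}\widetilde O\Big(N_k\Big(1+\frac{L^2\bar R^2}{k^2s^2}\Big)\Big)=\widetilde O\Big(\frac{\bar k^2+L^2R^2/s^2}{\epsilon_0^2}\Big)=\widetilde O\Big(\frac{d^2R^2}{r^2\epsilon_0^2}\Big).$$

**Step 4: sampling.** Continue phase 1 with the loop of Lemma 10, using

$$\chi(x)=e^{(\|x\|^2/\bar R^2-1)/2}\,\mathbf 1\{\|x\|\le\bar R\}.$$

This cancels the Gaussian weight. By (F4), the set $K\cap B(\bar R)$ contains all but an $e^{-\ell}$ fraction of the volume of $K$. In particular, $\chi$ has mean at least $c$. The output is within $\epsilon/2$ of uniform on $K\cap B(\bar R)$, which proves part 1.

**Step 5: the normalizing constant.** Let $\widehat\rho_k$ be the average of $e^{-(\alpha_{k+1}-\alpha_k)\|x\|^2/2}$ over the recorded states of phase $k$. Its stationary mean is

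$$\rho_k=e^{\Psi(\alpha_{k+1},m_k)-\Psi(\alpha_k,m_k)}.$$

Put $\zeta_k=\widehat\rho_k/\rho_k-1$, and let $\bar\zeta_k$ be $\zeta_k$ clipped to $[-\frac12,\frac12]$. For a stationary phase, (9) with $m'=m$ and the contraction of $\mathsf P$ give $\mathbb E\zeta_k=0$ and $\mathbb E\zeta_k^2\le C/N_k$. Consequently,

$$|\mathbb E\bar\zeta_k|+\mathbb E\bar\zeta_k^2+\mathbb P(\bar\zeta_k\ne\zeta_k)\le C/N_k.$$

These are expectations of bounded functions. By Lemma 4, applied to the first recorded state of the phase, they change by $O(\eta)$ in the actual chain. The same lemma bounds the covariance between $\bar\zeta_k$ and $\bar\zeta_{k'}$ by $O(\eta)$ for $k\ne k'$. Thus

$$\mathbb E\Big(\sum_k\bar\zeta_k\Big)^2+\mathbb E\sum_k\bar\zeta_k^2+\sum_k\mathbb P(\bar\zeta_k\ne\zeta_k)\le C\epsilon_0^2.$$

Since $|\log(1+t)-t|\le t^2$ for $|t|\le\frac12$, we obtain

$$\sum_k\log(\widehat\rho_k/\rho_k)=O(\epsilon_0)\quad\text{with probability at least }0.98. \tag{10}$$

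The ratios telescope up to the changes of level:

$$\sum_k\log\rho_k=\Psi(\alpha_{\bar k+1},0)-\Psi(\alpha_1,m_1)+\sum_k\big[\Psi(\alpha_{k+1},m_k)-\Psi(\alpha_{k+1},m_{k+1})\big].$$

For $|m|\le s$, Lemma 1(1) and (8) give

$$|\partial_m\Psi|=\frac{|\mathbb E(y-m)|}{s^2}\le \frac Cs,\qquad|\partial_m^2\Psi|=\Big|\frac{\operatorname{Var}y}{s^4}-\frac1{s^2}\Big|\le\frac1{s^2}.$$

We now use the randomness of the levels. Expand each bracket around $m_{k+1}$. The linear terms, stopped when a level leaves $[-s,s]$, form a martingale of variance at most $C\sum_k\tau_k^2/s^2\le C\epsilon_0^2$. The remainders total at most $\sum_k(m_k-m_{k+1})^2/(2s^2)$, which has mean at most $\epsilon_0^2$. Also, $\mathbb Em_1^2\le2\epsilon_0^2s^2$.

Together with (7) and (10), this shows that with probability at least $0.9$,

$$\frac{\mathcal Z}{\prod_k\widehat\rho_k}=(1+O(\epsilon_0))\,e^{\Psi(\alpha_1,m_1)},\qquad\Phi(m_1/s)=\tfrac12+O(\epsilon_0). \tag{11}$$

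**Step 6: the acceptance probability.** Under $\Pi_{\alpha_1,m_1}$,

$$p:=\mathbb E\big[\chi(x)\mathbf 1\{G(x)\le0\le y\}\big]=e^{-1/2}\,\Phi(m_1/s)\,\operatorname{vol}(K\cap B(\bar R))\,e^{-\Psi(\alpha_1,m_1)}\ge c. \tag{12}$$

We estimate $p$ by adaptive multilevel sampling, as in Giles and Haji-Ali (2019). Take the test depth $q=\lceil\log_2(1/\epsilon_0)\rceil$, and define

$$p_i:=\mathbb E\big[\chi(x)\mathbf 1\{\text{the test accepts at stage }i\}\big].$$

By Lemma 9, $p_i\le C2^{-i}$ and $|p-\sum_{i\le q}p_i|\le C\epsilon_0$.

Estimate each $p_i$ from $n_i=\lceil(q+1)^22^{-i}/\epsilon_0^2\rceil$ further states of phase 1, running the test only through stage $i$. By the contraction of $\mathsf P$, the root mean square error is at most $C(2^{-i}/n_i)^{1/2}\le C\epsilon_0/(q+1)$, up to negligible terms. The sum $\widehat p$ of these estimates thus satisfies $|\widehat p-p|=O(\epsilon_0)$ with probability at least $0.98$.

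By Lemma 9, the expected cost of these tests is

$$\sum_{i\le q}n_i\cdot O(1+\ell2^i\sigma^2/s^2)=\widetilde O\big((1+\sigma^2/s^2)/\epsilon_0^2\big).$$

The negligible exceptional events do not affect this bound, because the worst-case cost is larger by a factor of only $O(2^q)$. The further states cost $\widetilde O(L^2R^2/(s\epsilon_0)^2)$ queries.

Output $2e^{1/2}\,\widehat p\,\mathcal Z/\prod_k\widehat\rho_k$. By (11) and (12), this equals $(1+O(\epsilon_0))\operatorname{vol}(K)$ with probability at least $3/4$. Step 3 gives the rest of the query bound. ∎

#### A.5.3 Lower bounds

*Proof of Theorem 3.* Let $\mathcal X=\mathbb R^d$, $\xi\sim\mathcal N(0,1)$ and

$$g_t(x;\xi)=L\|x\|-\gamma(1+t)+\sigma\xi/2,$$

so that $K_t=B((1+t)r)$. We compare $g_0$ with $g_t$, where $(1+t)^d=1/(1-10\epsilon)\le2$. Then $t\le40\epsilon/d$. Both instances satisfy the hypotheses. The uniform law on $K_0$ is $\sqrt2$-warm for both, so we supply it as the start in each case.

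The entire function $g_t(\cdot;\xi)$ carries the same information as one Gaussian observation with mean $-\gamma(1+t)$ and variance $\sigma^2/4$. Let $N$ be the number of queries. By the chain rule and data processing, every event $A$ determined by the output satisfies

$$\Big(\sqrt{\mathbb P_t(A)}-\sqrt{\mathbb P_0(A)}\Big)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_t)\le\frac{2\gamma^2t^2}{\sigma^2}\,\mathbb E_0N\le\frac{3200\,\gamma^2\epsilon^2}{\sigma^2d^2}\,\mathbb E_0N.$$

For sampling, let $A$ be the event that the output lies outside $K_0$. Then $\mathbb P_0(A)\le\epsilon$ and $\mathbb P_t(A)\ge9\epsilon$, so the left side is at least $4\epsilon$.

For volume, the two intervals of valid answers are disjoint. Let $A$ be the event that the answer is valid for $K_t$. Then $\mathbb P_0(A)\le1/4$ and $\mathbb P_t(A)\ge3/4$, so the left side is at least $1/8$. ∎

## B Theoretical challenges

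This appendix explains the design and is not used in the proofs.

One could make the log-density linear in $G$ by sampling from $e^{-\lambda G}$ and then rejecting. This loses a factor of $\sqrt d$ even for the unit ball. The radius under the tilted law fluctuates on the scale $d^{-1/2}$, while under the uniform law it fluctuates on the scale $1/d$.

The two variances in Algorithm 1 shrink at different speeds. Halving $h_j$ makes same-sample differences cheap near the leaves. Halving $v_j$ as well would demand proportionally finer measurements and cancel the gain. We therefore shrink $v_j$ by only a constant factor over the entire recursion. This still leaves enough fresh variance at each height to absorb the measurement error.

Finally, running every child until it mixes would lose a factor at each of the $J$ heights, and these losses would multiply. Two executions per call nearly offset the factor $1/2$ lost in each Gaussian observation. This balance gives the gap $1/(J+1)$ with only $2^J$ leaves.

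## C Related works

**Geometric random walks.** One Gaussian observation followed by conditional resampling is the proximal sampler (Lee et al., 2021; Chen et al., 2022). Kook et al. (2024) apply it to convex bodies, and Kook and Vempala (2025a) apply it to an epigraph with an exact evaluation oracle. Iterated Gaussian observations form a localization scheme (Chen and Eldan, 2022). The comparison of Dirichlet forms in Lemma 3 is standard for Gibbs samplers with inexact conditional steps (Andrieu et al., 2018). The pattern of two recursive calls is the W-cycle of multigrid Monte Carlo (Goodman and Sokal, 1989). Vempala (2026) proves a nearly quadratic lower bound for sampling with exact membership queries.

**Markov chains with noisy evaluations.** Pseudo-marginal methods keep estimation noise in the state (Andrieu and Roberts, 2009), possibly with correlation between steps (Deligiannidis et al., 2018). Ceperley and Dewing (1999) restore detailed balance when the noise is Gaussian with known variance. We share both ideas. Our noise has an unknown law, however, and we obtain nonasymptotic query bounds for a hard constraint.

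**Stochastic oracles and constraints.** Chatterji et al. (2022) and Ou and Wang (2026) study the complexity of sampling with stochastic gradients of a potential. Chamon et al. (2024) constrain expectations taken over the sampled law. In (1) the expectation is over the data, and the constraint restricts the support of the target.
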